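# The Worst-Case Convergence Rate of Newton-KKT Interior-Point Methods without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic convergence theorem for the two Newton-KKT algorithms of Absil and Tits for indefinite quadratic programming requires strict complementarity. We determine the exact worst-case rate when that hypothesis is dropped. If active constraint gradients are linearly independent and stationary points are isolated, then every run that has an accumulation point converges to it with error $O(1/k)$. This bound is attained. For either algorithm, with any parameter values and the Hessian correction of the original implementation, we construct a problem in six variables on which the error is $\Theta(1/k)$ from an open set of primal-dual initial points. The problem satisfies both assumptions, and its only stationary point is a minimizer with quadratic growth. Changing one line of the multiplier update gives r-linear convergence under the same two assumptions and preserves the quadratic convergence theorem.

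**Key words.** interior-point algorithms, indefinite quadratic programming, Newton-KKT, strict complementarity, Hessian modification, lower bounds

## 1 Introduction

This paper is concerned with the local solution of

$$(P)\qquad \text{minimize } f(x):=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad Ax\le b,\quad x\in\mathbb R^n,$$

where $A$ has $m$ rows and the symmetric matrix $H$ may be indefinite. Absil and Tits [AT07], building on [PTH88, TZ94, TWB+03], proposed for $(P)$ an affine-scaling algorithm, A1, and a barrier algorithm, A2. Both apply Newton's method to the equalities in the Karush-Kuhn-Tucker (KKT) conditions, with two safeguards. The Hessian is corrected when the condensed Newton matrix may fail to be positive definite, and the multiplier estimates are kept above a floor equal to the square of a residual. A floor of this kind is also used in later work on convex problems [LT19].

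Global convergence is proved in [AT07] under linear independence of the active gradients and isolation of the stationary points. The quadratic rate needs strict complementarity as well. To our knowledge, no rate has been established for these algorithms without it.

Results on other methods suggest that the rate should then be linear. Monteiro and Wright [MW94] showed that superlinear convergence is lost for a class of Newton-type methods on degenerate monotone complementarity problems, where standard path-following methods still converge linearly. Heinkenschloss, Ulbrich and Ulbrich [HUU99] exhibited a loss of fast convergence for the Coleman-Li method, and repaired it under the strong second order sufficient condition. For nonconvex quadratic programs, Tseng [Tse04] proved that the objective values of Dikin's algorithm either diverge or converge q-linearly. Even matrix splitting methods converge linearly without strict complementarity [LT92]. Sublinear upper bounds do appear in [TBS11], but for a first-order interior method.

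We show that Algorithms A1 and A2 can be slower than linear, and we find by how much.

1. Under the two hypotheses of the global convergence theorem of [AT07], a sequence that has an accumulation point $x^*$ satisfies $\|x^k-x^*\|=O(1/k)$ (Theorem 3.6).
2. For either algorithm and all parameter values, with the Hessian correction implemented in [AT07], there is a problem satisfying these hypotheses on which $\|x^k-x^*\|=\Theta(1/k)$ from an open set of initial pairs $(x^0,z^0)$ (Theorem 4.5). On nearby problems that meet every hypothesis of the quadratic convergence theorem, this behavior can last for a number of iterations inversely proportional to the smallest multiplier (Corollary 4.6).
3. With a floor that depends on the constraint, the bound in item 1 becomes r-linear, and the quadratic convergence theorem remains valid (Theorem 5.1).

The example exploits an interaction between the two safeguards. The Hessian correction oscillates with period three and makes three multiplier estimates change sign in turn. At every iteration one of them has just been reset to the floor, so the Newton system underweights its constraint, which then blocks the step. Blocked steps also underlie the example of Wächter and Biegler [WB00], in which an infeasible method fails to converge. Here the iterates are feasible and approach the right point. The stability proof uses standard two-time-scale and high-gain ideas from control theory [KKO86].

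Section 2 recalls the algorithms. The upper bound is proved in Section 3 and the example is constructed in Section 4. Section 5 treats the modified floor, and Section 6 lists some remaining questions. Norms are Euclidean unless stated otherwise. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to a positive factor independent of the iteration.

## 2 Problem Definition and Algorithm Statement

Let $a_i^{\rm T}$ be the $i$th row of $A$, let $s_i(x):=b_i-\langle a_i,x\rangle$, and let $I(x):=\{i:s_i(x)=0\}$. A feasible point $x$ is *stationary* if, for some $z\in\mathbb R^m$, we have $\nabla f(x)+A^{\rm T}z=0$ and $z_is_i(x)=0$ for all $i$. It is a *KKT point* if $z$ can be taken nonnegative.

We state the two algorithms together, with $\iota=0$ for A1 and $\iota=1$ for A2. The iteration index is omitted, and a superscript $+$ marks the next iterate.

**Algorithms A1 and A2** [AT07].

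*Parameters.* $\beta,\theta\in(0,1)$; $\underline z,z_{\rm u},\sigma,\bar\varphi>0$ (with $\underline z<1$ in A2); $\gamma>1$; $\nu>2$; $\psi\in(1,2)$.

*Data.* $x^0$ with $s(x^0)>0$, and $z^0>0$. Initially $\bar I:=\emptyset$ and $\bar E:={\rm I}$.

*Step 1. Hessian correction.* If $H\succeq\sigma{\rm I}$, let $W:=H$. Otherwise a *refresh* takes place if $z_i/s_i\le\bar\alpha_i$ for some $i\in\bar I$. It also takes place if $\bar E\ne0$ and either $\bar I=\emptyset$ or $z_i/s_i\ge\gamma^2\bar\alpha_i$ for some $i\in\bar I$. A refresh sets

$$\bar I:=\{i:z_i/s_i\ge1\},\qquad \bar\alpha_i:=\frac{z_i}{\gamma s_i},\qquad \bar H:=H+\sum_{i\in\bar I}\bar\alpha_ia_ia_i^{\rm T}.$$

It then sets $\bar E:=0$ if $\bar H\succeq\sigma{\rm I}$, and otherwise selects $\bar E$ with $0\preceq\bar E\preceq(\|H\|_{\rm F}+\sigma){\rm I}$ and $\bar H+\bar E\succeq\sigma{\rm I}$. With or without a refresh, $W:=H+\bar E$.

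*Step 2. Search direction.* Let $(\Delta x^\mu,\zeta^\mu)$ denote the solution of

$$W\Delta x^\mu+A^{\rm T}\zeta^\mu=-\nabla f(x),\qquad z_i\langle a_i,\Delta x^\mu\rangle-s_i\zeta_i^\mu=-\mu\quad\forall i,\tag{1}$$

and let $(\Delta x,\zeta)$ be the solution for $\mu=0$. Stop if $\Delta x=0$. Otherwise use $\mu:=\iota\varphi\|\Delta x\|^\nu z_{\min}$, where $z_{\min}:=\min_iz_i$. Here $\varphi:=\bar\varphi$ if $\sum_i\zeta_i/z_i\le0$, and otherwise

$$\varphi:=\min\Big\{\bar\varphi,\ \frac{(1-\theta)|\langle\nabla f(x),\Delta x\rangle|}{\|\Delta x\|^\nu z_{\min}\sum_i\zeta_i/z_i}\Big\}.\tag{2}$$

*Step 3. Updates.* Let $\bar t\in(0,\infty]$ be the largest feasible step along $\Delta x^\mu$. Let $\hat t:=\psi|\langle\nabla f(x),\Delta x^\mu\rangle|/\langle\Delta x^\mu,H\Delta x^\mu\rangle$ if $\iota=1$ and the denominator is positive, and $\hat t:=\infty$ otherwise. Set

$$t:=\min\big\{\max\{\beta\bar t,\ \bar t-\|\Delta x^\mu\|\},\,1,\,\hat t\big\},\qquad x^+:=x+t\Delta x^\mu.\tag{3}$$

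With $e:=(\|\Delta x^\mu\|^2+\|\min\{\zeta^\mu,0\}\|^2)^{1/2}$, set

$$\delta^+:=\min\{e^2,\underline z\},\qquad z_i^+:=\min\{\max\{\delta^+,\zeta_i^\mu\},z_{\rm u}\}\quad\forall i.\tag{4}$$

□

We call $\delta$ the *floor*. Step 1 leaves some freedom in the choice of $\bar E$. The implementation in [AT07, (44)] takes

$$\bar E=2|\lambda_{\min}(\bar H)|\,{\rm I}\qquad\text{when }\lambda_{\min}(\bar H)\le-\sigma.\tag{5}$$

Our upper bounds allow every admissible choice. Our example uses (5), and no other case of that implementation arises in it.

**Assumption 1.** At every feasible $x$, the vectors $a_i$, $i\in I(x)$, are linearly independent.

**Assumption 2.** Every stationary point is isolated.

The algorithms stop only at KKT points, so we consider infinite runs. Put $S:=W+\sum_i(z_i/s_i)a_ia_i^{\rm T}$. The following facts are from [AT07], whose results we number as in the revised version of August 2005.

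**Proposition 2.1** [AT07]. *For both algorithms the following hold.*

*(i) The sequences $W^k$ and $z^k$ are bounded, $S\succeq\sigma{\rm I}$, $S\succeq H$, and $S\Delta x=-\nabla f(x)$. Moreover*

$$\langle\nabla f(x),\Delta x^\mu\rangle\le-\theta\sigma\|\Delta x\|^2,\qquad f(x)-f(x^+)\gtrsim t\|\Delta x\|^2 .$$

*(ii) (Lemmas 3.2 and 4.2.) Under Assumption 1, if $x^k$ converges and $e^k$ is bounded away from zero, then $\Delta x^k\to0$.*

*(iii) (Theorems 3.9 and 4.9.) Under Assumptions 1 and 2, all accumulation points of $x^k$ are KKT points.*

*(iv) (Theorems 3.14 and 4.14.) Suppose in addition that an accumulation point $x^*$ is a local minimizer, that its multiplier satisfies $0<z_i^*<z_{\rm u}$ for $i\in I(x^*)$, and that $\langle v,Hv\rangle>\sigma$ for all unit $v$ orthogonal to the $a_i$, $i\in I(x^*)$. Then $(x^k,z^k)\to(x^*,z^*)$ q-quadratically.*

From (1) and part (i) we obtain two bounds on the step size:

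$$\frac{s_i}{\langle a_i,\Delta x^\mu\rangle}\ge\frac{z_i}{\zeta_i^\mu}>0\quad\text{if }\langle a_i,\Delta x^\mu\rangle>0,\qquad\qquad \hat t\gtrsim\frac{\|\Delta x\|^2}{\|\Delta x^\mu\|^2}.\tag{6}$$

## 3 Convergence Analysis

Throughout this section Assumptions 1 and 2 hold, and $x^*$ is an accumulation point of $x^k$, with KKT multiplier $z^*$. Let

$$r_k:=\|x^k-x^*\|,\qquad I^*:=I(x^*),\qquad I^+:=\{i:z_i^*>0\},\qquad \varsigma_k:=\sum_{i\in I^+}s_i(x^k).$$

Since the run is infinite, $r_k>0$. The plan is to find a merit function of size $r_k^2$ that decreases by about $t^k\|\Delta x^k\|^2$, and then to show that, unless the error has just been halved, both $\|\Delta x^k\|$ and $t^k$ are at least of order $r_k$.

### 3.1 Convergence of the Entire Sequence

Choose vectors $v_i$, $i\in I^*$, with $\langle a_i,v_i\rangle=1$ and $\langle a_j,v_i\rangle=0$ for $j\in I^*\setminus\{i\}$. For iterates near $x^*$,

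$$Sv_i=(z_i/s_i)a_i+O(1),\qquad i\in I^*.\tag{7}$$

**Lemma 3.1.** *For iterates near $x^*$, the vectors $\Delta x$ and $\zeta$ are bounded, and*

$$\|\zeta-z^*\|\lesssim r+\|\Delta x\|,\qquad \|\Delta x^\mu-\Delta x\|+\|\zeta^\mu-\zeta\|\lesssim\|\Delta x\|^\nu .$$

*Proof.* We have $\|\Delta x\|\le\|\nabla f(x)\|/\sigma$. For $i\notin I^*$, (1) gives $\zeta_i=O(\|\Delta x\|)$. The first estimate then follows from Assumption 1 and

$$A^{\rm T}(\zeta-z^*)=-H(x-x^*)-W\Delta x.\tag{8}$$

Next, (1) gives

$$\Delta x^\mu-\Delta x=-\sum_i\frac{\mu}{z_i}\,S^{-1}\frac{z_i}{s_i}a_i .$$

Here $\mu/z_i\le\bar\varphi\|\Delta x\|^\nu$. The vectors $S^{-1}(z_i/s_i)a_i$ are bounded, by (7) if $i\in I^*$ and trivially otherwise. The bound on $\zeta^\mu-\zeta$ follows from (1), first for $i\notin I^*$ and then, by Assumption 1, for $i\in I^*$. □

Define $\Pi y:=y-\sum_{i\in I^+}\langle a_i,y\rangle v_i$. The range of $\Pi$ is orthogonal to the $a_i$, $i\in I^+$, and hence to $\nabla f(x^*)$.

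**Lemma 3.2.** *The sequence $x^k$ converges to $x^*$. For large $k$, the $z_i$, $i\in I^+$, are bounded away from zero, the vectors $\Delta x$, $\Delta x^\mu$, $\zeta-z^*$ and $\zeta^\mu-z^*$ are $O(r)$, and*

$$\Delta x-\Pi\Delta x=O(\varsigma),\qquad -\langle\nabla f(x),\Pi\Delta x\rangle=\langle\Pi\Delta x,S\Pi\Delta x\rangle+O(\varsigma\|\Pi\Delta x\|).\tag{9}$$

*Proof.* Take a closed ball about $x^*$ in which Lemma 3.1 applies and which contains no other stationary point. By Proposition 2.1(iii), the iterates lying in this ball converge to $x^*$. For these iterates,

$$\|x^+-x\|^2\lesssim t\|\Delta x\|^2\lesssim f(x)-f(x^+)\to0.$$

So the sequence eventually stays in the ball, and it converges.

Fix $z_0\in(0,z_{\rm u})$ with $z_0<z_i^*$ for all $i\in I^+$. Suppose that $z_i\ge z_0$ on $I^+$ at some late iteration. Then $\langle a_i,\Delta x\rangle=s_i\zeta_i/z_i=O(\varsigma)$ on $I^+$, which is the first part of (9). The second part follows from $S\Delta x=-\nabla f(x)$ and (7). Its left-hand side is $O(r\|\Pi\Delta x\|)$, and $S\succeq\sigma{\rm I}$, so $\Delta x=O(r)$. Lemma 3.1 gives the other $O(r)$ estimates, and (4) then gives $z_i^+\ge z_0$ on $I^+$.

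It remains to start this induction. If $\|\Delta x^k\|$ were bounded away from zero, then so would be $\|\Delta x^{\mu,k}\|$, by Proposition 2.1(i), contradicting Proposition 2.1(ii). Thus $\Delta x^k\to0$ along a subsequence. Along it $\zeta^{\mu,k}\to z^*$, so that eventually $z_i^{k+1}\ge z_0$ on $I^+$. □

### 3.2 Rate of Convergence

The gap $f(x)-f(x^*)$ is linear in the slacks indexed by $I^+$. We replace that linear part by a square. Let $\hat x:=x^*+\Pi(x-x^*)$, so that $x-\hat x=O(\varsigma)$, and put

$$L_k:=f(\hat x^k)-f(x^*)+K\varsigma_k^2 .$$

**Lemma 3.3.** *If the constant $K$ is large enough, then for all large $k$,*

$$0\le L_k\lesssim r_k^2,\qquad L_k-L_{k+1}\gtrsim t^k\|\Delta x^k\|^2\gtrsim\|\Delta x^k\|\,\|x^{k+1}-x^k\|\gtrsim\|x^{k+1}-x^k\|^2.$$

*Proof.* Since $\langle\nabla f(x^*),\hat x-x^*\rangle=0$, we have $|L_k|\lesssim r_k^2$. Since $\nu>2$, we have $\Delta x^\mu-\Delta x=o(\|\Delta x\|^2)$. Expanding $f$ and using (9), $H\preceq S$ and $t\le1$, we get

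$$f(\hat x^+)-f(\hat x)\le t\Big(-\frac\sigma2\|\Pi\Delta x\|^2+O(\varsigma\|\Pi\Delta x\|)+o(\|\Delta x\|^2)\Big).$$

On $I^+$ we have $\langle a_i,\Delta x\rangle=s_i\zeta_i/z_i\gtrsim s_i$. So for some $c_1\in(0,1)$,

$$0\le\varsigma^+\le(1-c_1t)\varsigma+t\,o(\|\Delta x\|^2),\qquad\text{hence}\qquad(\varsigma^+)^2\le(1-c_1t)\varsigma^2+t\,o(\|\Delta x\|^2).$$

For large $K$ the cross term is absorbed. Since $\|\Delta x\|^2\lesssim\|\Pi\Delta x\|^2+\varsigma^2$, this gives $L-L^+\gtrsim t\|\Delta x\|^2$. The remaining inequalities follow from $\|\Delta x^\mu\|\lesssim\|\Delta x\|$. Finally, $L_k$ eventually decreases and tends to zero, so it is eventually nonnegative. □

The next lemma is an error bound, in the spirit of [Rob81].

**Lemma 3.4.** *For all large $k$ with $r_{k-1}\le2r_k$, we have $\|\Delta x^k\|\gtrsim r_k$.*

*Proof.* For such $k$ and $i\notin I^+$, (4) and Lemma 3.2 give $z_i^k=O(r_{k-1})=O(r_k)$. Suppose that $\Delta x^k/r_k\to0$ along a subsequence of these indices. We may assume that $(x^k-x^*)/r_k\to x'\neq0$ and $(\zeta^k-z^*)/r_k\to z'$. Then $\langle a_i,x'\rangle\le0$ on $I^*$, and (8) gives $Hx'+A^{\rm T}z'=0$.

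Now use $s_i\zeta_i=z_i\langle a_i,\Delta x\rangle$. Dividing by $r_k$ gives $z_i'=0$ for $i\notin I^*$ and $\langle a_i,x'\rangle=0$ for $i\in I^+$. Dividing by $r_k^2$ gives $z_i'\langle a_i,x'\rangle=0$ for $i\in I^*\setminus I^+$. Hence $x^*+\tau x'$ is stationary, with multiplier $z^*+\tau z'$, for all small $\tau>0$. This contradicts Assumption 2. □

We have not assumed that $x^*$ is a minimizer. That $L_k$ still controls the error follows from a path-length argument of the kind used in [AMA05].

**Lemma 3.5.** *For large $k$, $r_k^2\lesssim L_k$.*

*Proof.* Let $R:=\max_{j\ge k}r_j$ be attained at $j_0$, and let $j_1$ be the first index after $j_0$ with $r_{j_1}\le R/2$. The steps from $j_0$ to $j_1$ have total length at least $R/2$. If the first of them has length at least $R/4$, then $L_k\gtrsim R^2$ by Lemma 3.3. Otherwise the steps with $j_0<j<j_1$ have total length at least $R/4$. For these, $r_{j-1}\le R<2r_j$, so $\|\Delta x^j\|\gtrsim R$ by Lemma 3.4. Lemma 3.3 again gives $L_k\gtrsim R^2$. □

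**Theorem 3.6.** *Let Assumptions 1 and 2 hold. If the sequence $x^k$ generated by Algorithm A1 or A2 has an accumulation point $x^*$, then $\|x^k-x^*\|=O(1/k)$.*

*Proof.* Let $k$ be large. Suppose first that $r_{j+1}<r_j/2$ for $j=k-2$ or $j=k-1$. Then $L_j-L_{j+1}\gtrsim r_j^2\gtrsim L_j$. Hence $L_{k+1}\le(1-c_2)L_{k-2}$ for a constant $c_2>0$.

Otherwise Lemma 3.4 applies at both $k-1$ and $k$. Since $r_k\lesssim r_{k-1}$ by Lemma 3.2, we obtain

$$\|\Delta x^k\|\gtrsim r_k,\qquad e^{k-1}\gtrsim r_k.\tag{10}$$

For $i\notin I^+$ we thus have $z_i^k\gtrsim r_k^2$ and $\zeta_i^{\mu,k}=O(r_k)$. For $i\in I^+$ we have $z_i^k/\zeta_i^{\mu,k}\gtrsim1$. By (3) and (6), $t^k\gtrsim r_k$. Therefore $L_k-L_{k+1}\gtrsim r_k^3\gtrsim L_k^{3/2}$.

In both cases $L_{k+1}^{-1/2}-L_{k-2}^{-1/2}\gtrsim1$. So $L_k=O(1/k^2)$, and Lemma 3.5 completes the proof. □

## 4 An Example That Attains the Bound

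Fix the algorithm and its parameters, and let $M:=8\sigma$. Write $x=(w,y)\in\mathbb R^3\times\mathbb R^3$. For $\varepsilon\in(0,1)$ we use the coordinates

$$\xi:=\big(w_1,\ w_2/\varepsilon,\ (w_3-w_2)/\varepsilon\big)$$

and the matrices

$$B(d):=\begin{bmatrix}1&1&0\\1&\varepsilon^2+d&0\\0&0&1\end{bmatrix},\qquad T:=\begin{bmatrix}1&0&0\\0&2\varepsilon^2&\varepsilon^2\\0&\varepsilon^2&\varepsilon^2\end{bmatrix}.$$

Note that $\|w\|^2=\langle\xi,T\xi\rangle$. The objective and the five slacks are

$$f(x)=\frac M2\big(\langle\xi,B(0)\xi\rangle+\|y\|^2\big)+\eta\sum_{j=1}^3y_j\ell_j(\xi),\qquad s(x)=(y_1,\,y_2,\,y_3,\,\vartheta w_2,\,w_1).\tag{11}$$

We shall fix, in this order, the number $\varepsilon$, the scale $\vartheta>0$, the linear forms $\ell_j$, and the number $\eta>0$.

The iterations will cycle through three *phases*. Phase indices, and indices of the first three constraints, are taken modulo 3. Constraint 4 belongs to $\bar I$ only in phase 3, which makes the Hessian correction oscillate. Constraint $j\le3$ blocks the step in phase $j$. Constraint 5 serves only to make the origin a minimizer.

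Sections 4.1 and 4.2 study a model of the iteration in the limit $x\to0$. Section 4.3 proves that the algorithm follows this model.

### 4.1 An Oscillating Hessian Correction

Write $\xi=r(1,u)$, where from now on $r:=w_1$, and $u=(q,\chi)\in\mathbb R^2$. We measure the weight of constraint 4 by

$$d:=\bar d\,z_4/s_4,\qquad \bar d:=\varepsilon^2\vartheta^2/M.$$

This constraint then contributes $Md\,\xi_2^2$ to the quadratic form of $S$, and a refresh puts it in $\bar I$ exactly when $d\ge\bar d$.

Let $\Lambda(d)$ be the least root of $\det(B(d)-\lambda T)=0$. Define $h:=2|\Lambda(0)|$ in phases 1 and 2, and $h:=2|\Lambda(d/\gamma)|$ in phase 3. The model direction $D=(D^1,D^2,D^3)$ solves

$$(B(d)+hT)D=-B(0)(1,u).\tag{12}$$

From it we form

$$p:=(1,u)+D,\quad v:=\langle D,TD\rangle^{1/2},\quad \kappa:=-D^1,\quad \rho:=-D^2/q,\quad G:=(D^2,D^3)+\kappa u .$$

In each phase these are functions of $(u,d)$. The vector $G$ is the velocity of $u$ along $D$. The update $z_4^+=\zeta_4$ is modeled by $d^+=\rho d$. Put

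$$(\tau_1^*,\tau_2^*,\tau_3^*):=(1,1,12).$$

**Lemma 4.1.** *For small $\varepsilon$ there is a point $u^*$, with $q^*>0$, near which the recursion $d^+=\rho d$ has a positive periodic solution $d_1(u),d_2(u),d_3(u)$ depending smoothly on $u$. Let a subscript $j$ denote evaluation in phase $j$ at $(u,d_j(u))$. At $u^*$ the following hold.*

*(i) $d_1<d_2<d_3$, and the derivative of the three-phase return map for $d$ has modulus less than 1.*

*(ii) $\frac12<h_j<\varepsilon^{-2}$, $\kappa_j<\frac34$ and $v_j>0$ for all $j$, and $v_2<v_3$.*

*(iii) $\sum_j\tau_j^*G_j=0$ and $\sum_j\tau_j^*\kappa_j>0$.*

*(iv) The vectors $p_j^*:=p_j(u^*)$ form a basis of $\mathbb R^3$. Let $\pi_1,\pi_2,\pi_3$ be the dual basis, and let $N_j$ be the gradient at $u^*$ of $u\mapsto-\pi_{j+1}(p_j(u))$. Then*

$$\det(G_3,G_1)>0,\quad\det(N_3,N_1)>0,\quad\langle N_3,G_1\rangle<0,\quad\langle N_3,G_2\rangle<0 .$$

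*Proof.* We compute limits as $\varepsilon\to0$. We have

$$\det(B(d)-\lambda T)=(1-\lambda)\big[(\varepsilon^2+d-2\lambda\varepsilon^2)(1-\lambda\varepsilon^2)-\lambda^2\varepsilon^4\big]-(1-\lambda\varepsilon^2).$$

For $\varepsilon^2+d<1$, the matrix $B(d)$ has exactly one negative eigenvalue, so there is exactly one negative root. For $d=0$ and $\lambda=-\lambda'/\varepsilon$, the determinant tends to $2\lambda'^2-1$. Hence $\varepsilon h\to\sqrt2$ in phases 1 and 2. For $0<d<\gamma$, the implicit function theorem shows that in phase 3, $h\to2(\gamma/d-1)$ together with its derivative in $d$.

In phases 1 and 2, divide the first row of (12) by $1+h$. The limit system gives $D=(0,-1/d,-\chi)$, so $d^+=1/q$ whatever the value of $d$.

In phase 3 with $d=1/q$, the limit system is nonsingular for $q$ near $q_0:=5/(4\gamma-2)$. Note that $\gamma q_0>5/4$. Its solution is $D=(\bar\rho-1,-\bar\rho q,-\chi)$, where

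$$\bar\rho=\bar\rho(q):=1-\frac1{(2\gamma-1)q-1},\qquad \bar\rho(q_0)=\frac13,\qquad q_0\bar\rho'(q_0)=\frac{10}9 .$$

These limits hold locally in $C^1$ with respect to $(u,d)$, and the limiting return map does not depend on $d$. So for $u$ near $u_0:=(q_0,0)$ and small $\varepsilon$, the periodic solution exists, is attracting, and converges in $C^1$ to $(\bar\rho/q,\,1/q,\,1/q)$. The corresponding limits of the $G_j$ are

$$G_1=(-q/\bar\rho,\,-\chi),\qquad G_2=(-q,\,-\chi),\qquad G_3=\big(q(1-2\bar\rho),\,-\bar\rho\chi\big).$$

The limit of $\sum_j\tau_j^*G_j$ vanishes at $u_0$, with Jacobian ${\rm diag}(-50/3,-6)$. Hence for small $\varepsilon$ this sum has a zero $u^*$, and $u^*\to u_0$. At $u^*$, both $(\kappa_1,\kappa_2,\kappa_3)$ and $(v_1,v_2,v_3)$ tend to $(0,0,2/3)$, while $D_j\ne0$ and $h_3\to2(\gamma q_0-1)>1/2$. This proves (ii) and (iii).

The limits also show that $d_1<d_2$. Phases 1 and 2 apply the same map to $d$. Since $B(0)+hT\succ0$ in these phases, the Sherman-Morrison formula shows that this map is $d\mapsto c_1d/(1+c_2d)$ with $c_2>0$. Also $c_1>0$, because $d_2>0$. The map is therefore increasing, so $d_2<d_3$. This proves (i).

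For (iv), write $(q,\chi)=q_0(\tilde q,\tilde\chi)$, and divide the second and third coordinates of $p$ by $q_0$ and $\sqrt2\,\varepsilon q_0$, respectively. The third row of (12) says that the third coordinate of $p$ is $-h\varepsilon^2(D^2+D^3)$. Hence the rescaled vectors $p_1,p_2,p_3$ converge in $C^1$ to

$$\big(1,\ \tilde q(1-1/\bar\rho),\ \tilde q/\bar\rho+\tilde\chi\big),\qquad\big(1,\ 0,\ \tilde q+\tilde\chi\big),\qquad\big(\bar\rho,\ \tilde q(1-\bar\rho),\ 0\big).$$

At $u_0$ these are $(1,-2,3)$, $(1,0,1)$ and $(\frac13,\frac23,0)$, with determinant $\frac23$. The first two dual forms are $(-1,\frac12,1)$ and $(3,-\frac32,-2)$. Differentiation gives

$$q_0N_3\to(4/3,\,0),\qquad q_0N_1\to(-2,\,2),$$

which yields the three inequalities involving $N_3$.

Finally, $p_j=(1-\kappa_j)(1,u)+(0,G_j)$. By (iii), $\sum_j\tau_j^*p_j^*=c_3(1,u^*)$ with $c_3\to6$. Therefore

$$c_3\det(G_3,G_1)=c_3\det\big((1,u^*),p_3^*,p_1^*\big)=\tau_2^*\det(p_1^*,p_2^*,p_3^*)>0.\qquad\square$$

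Fix such an $\varepsilon$, and choose $\vartheta$ so that $d_2(u^*)<\bar d<d_3(u^*)$.

### 4.2 Blocking Constraints

We now extend the model by a scaled floor $\hat\delta$ and scaled slacks $Y\in\mathbb R^3$. Its state is $Z:=(d,\hat\delta,Y)$, and $u$ is a parameter. In phase $j$, evaluate $p,v,\rho$ at $(u,d)$ and put

$$\hat\mu:=\bar\varphi v^\nu,\qquad\alpha:=\ell_j(p)/\hat\delta,\qquad\alpha':=-\ell_{j+1}(p)/\hat\delta,$$

$$V:=\alpha Y_j-\iota\hat\mu,\qquad U:=\alpha'Y_{j+1}+\iota\hat\mu,\qquad\bar\tau:=Y_j/V,\qquad\tau:=\bar\tau-\eta v .$$

For $\iota=0$ we read $\bar\tau$ as $1/\alpha$, so that the formulas are smooth at $Y=0$. The next state is

$$\begin{gathered}d^+=\rho d,\qquad\hat\delta^+=v^2+\eta^2\sum_{i\ne j}\ell_i(p)^2,\\ Y_j^+=Y_j-\tau V=\eta vV,\qquad Y_{j+1}^+=Y_{j+1}+\tau U,\qquad Y_{j-1}^+=Y_{j-1}.\end{gathered}\tag{13}$$

Thus slack $j$ is nearly exhausted, slack $j+1$ is replenished, and the third slack is unchanged. Let $\Phi(u,Z)$ be the result of applying phases 1, 2, 3 to $Z$, and let $\mathcal G(u,Z)$ be the sum of $\tau G$ over these three phases.

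The forms $\ell_j$ determine the step sizes. We use them to make both the cycle and the direction $u$ stable.

**Lemma 4.2.** *The forms $\ell_j$ can be chosen so that, for all small $\eta>0$, there are a point $u^\sharp$ and a smooth function $Z(u)$ near it, with $\Phi(u,Z(u))=Z(u)$, that have the following properties.*

*(i) The function $\bar{\mathcal G}(u):=\mathcal G(u,Z(u))$ vanishes at $u^\sharp$, and the eigenvalues of its Jacobian there have negative real parts.*

*(ii) The spectral radius of $\partial_Z\Phi$ at $(u^\sharp,Z(u^\sharp))$ is less than 1.*

*(iii) Along the cycle at $u^\sharp$, we have $d_1,d_2<\bar d<d_3$ and $\sum_j\tau_j\kappa_j>0$, and Lemma 4.1(ii) holds. In phase $j$, the numbers $q,d,\rho,\hat\delta,\bar\tau$ are positive, $\tau>\beta\bar\tau$, and*

$$\ell_j(p)>0>\ell_i(p)\qquad(i\ne j).$$

*Moreover $Y=0$ if $\iota=0$, and $Y>0$ if $\iota=1$.*

*Proof.* With all quantities evaluated at $u^*$, put

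$$\alpha_j^*:=\frac1{\tau_j^*}+\iota\,\frac{\hat\mu_j}{\tau_{j-1}^*\hat\mu_{j-1}} .$$

For gains $K_j>0$ to be chosen, define $\ell_j$ by

$$\ell_j(p_j^*)=\alpha_j^*v_{j-1}^2,\qquad\ell_j(p_{j+1}^*)=-K_j\alpha_j^*v_{j-1}^2,\qquad\ell_j(p_{j-1}^*)=-1.\tag{14}$$

*The cycle for $\eta=0$.* In phase $j$ of the cycle we have $d=d_j(u)$ and $\hat\delta=v_{j-1}(u)^2$. So $\alpha_j(u)=\ell_j(p_j(u))/v_{j-1}(u)^2$. If $\iota=0$, then $Y=0$ and $\tau_j=1/\alpha_j$. If $\iota=1$, then in phase $j$ we have $Y_j=\tau_{j-1}\hat\mu_{j-1}$, and the other two components of $Y$ vanish. In both cases, with $\omega_j:=1/(\tau_j\hat\mu_j)$, the cycle is determined by the nonsingular linear system

$$\omega_j+\iota\,\omega_{j-1}=\alpha_j/\hat\mu_j,\qquad j=1,2,3.\tag{15}$$

At $u^*$ its solution gives $\tau_j=\tau_j^*$. Hence $\bar{\mathcal G}(u^*)=0$.

*Choice of the gains.* By (14), the gradient of $\log\alpha_j$ at $u^*$ is $K_jN_j$ plus a vector that does not depend on the gains. The Jacobian of $\bar{\mathcal G}$ at $u^*$ is therefore

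$$J_0+\sum_jK_jg_jN_j^{\rm T},\qquad g_j:=-\sum_l\tau_l^*G_lR_{lj},\qquad R_{lj}:=\frac{\partial\log\omega_l}{\partial\log\alpha_j},$$

where $J_0$ and the $g_j$ do not depend on the gains. By (15),

$$R={\rm diag}(\omega)^{-1}({\rm I}+\iota P)^{-1}{\rm diag}(\alpha/\hat\mu),$$

with $P$ a cyclic permutation matrix. So $\det R>0$ and $R\mathbf 1=\mathbf 1$.

The matrix with columns $\tau_l^*G_l$ annihilates $\mathbf 1$, and $R$ acts on $\mathbb R^3/\mathbb R\mathbf 1$ with determinant $\det R$. Consequently

$$\det(g_3,g_1)=\det R\cdot\det(\tau_3^*G_3,\tau_1^*G_1)>0.$$

Let $\Gamma_l:=\tau_l^*\langle N_3,G_l\rangle$. Then $\Gamma_1,\Gamma_2<0$ and $\Gamma_3=-\Gamma_1-\Gamma_2$. If $\iota=0$, then $\langle N_3,g_3\rangle=-\Gamma_3<0$. If $\iota=1$, the third column of $({\rm I}+P)^{-1}$ is $\frac12(-1,1,1)$, so $\langle N_3,g_3\rangle$ is a positive multiple of

$$\Gamma_1/\omega_1-\Gamma_2/\omega_2-\Gamma_3/\omega_3 .$$

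This is negative as well, because $\Gamma_3>-\Gamma_2$ and $1/\omega_3=12\hat\mu_3>\hat\mu_2=1/\omega_2$.

For a small $c_4>0$, the $2\times2$ matrix $g_3N_3^{\rm T}+c_4g_1N_1^{\rm T}$ thus has negative trace. Its determinant is $c_4\det(g_3,g_1)\det(N_3,N_1)>0$. Take $K_1=c_4K_3$, $K_2=1$ and $K_3$ large. The Jacobian then has negative trace and positive determinant too. The forms $\ell_j$ are now fixed.

*Passage to $\eta>0$.* The matrix $\partial_Z\Phi$ is block triangular in $(d,\hat\delta,Y)$. The $d$ block has modulus less than 1, and the $\hat\delta$ block is zero. At $\eta=0$ the $Y$ block is zero if $\iota=0$.

If $\iota=1$ and $\eta=0$, the last two rows of the $Y$ block vanish. Let $X_j$ be the value of $Y_j$ in phase $j$. Starting from $Y_2=Y_3=0$, (13) gives $1/X_{j+1}=\alpha_j/\hat\mu_j-1/X_j$. So the remaining eigenvalue is $-1$, with eigenvector $(1,0,0)$.

In neither case is 1 an eigenvalue. By the implicit function theorem, the fixed point $Z(u)$ continues smoothly to small $\eta$, and then so does the zero of $\bar{\mathcal G}$. This gives (i). The strict inequalities in (iii) other than $Y>0$ follow by continuity, and the assertions on $Y$ then follow from (13). Property (ii) also follows by continuity, except for the simple real eigenvalue $\lambda$ near $-1$ when $\iota=1$.

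*The eigenvalue near $-1$.* Hold $u$, $d$ and $\hat\delta$ at their periodic values. Each slack gains over a period what it loses, so $\tau_jU_j=\tau_{j+1}V_{j+1}$. Hence $\prod_jU_j=\prod_jV_j$. Also $U_j>\hat\mu_j$, since $Y>0$.

Number the phases consecutively. By (13),

$$X_{j+1}=\eta v_{j-2}V_{j-2}(1+\tau_j\alpha_j')+\tau_j\hat\mu_j,\qquad \frac{\partial\tau_j}{\partial X_j}=-\frac{\hat\mu_j}{V_j^2}.$$

First variations $\dot X_j$ therefore satisfy

$$\dot X_{j+1}=C_j\dot X_{j-2}-\frac{U_j\hat\mu_j}{V_j^2}\dot X_j$$

with periodic coefficients $C_j>0$. The eigenvector for $\lambda$ yields a nonzero solution with $\dot X_{j+3}=\lambda\dot X_j$. Multiplying over a period gives

$$\lambda\prod_j\Big(1-\frac{C_j}\lambda\Big)=-\prod_j\frac{U_j\hat\mu_j}{V_j^2}=-\prod_j\frac{\hat\mu_j}{U_j}.$$

Since $\lambda<0$, each factor $1-C_j/\lambda$ exceeds 1. Hence $|\lambda|<1$. □

On the feasible set,

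$$\langle\xi,B(0)\xi\rangle\ge w_1^2+w_2^2+(w_3-w_2)^2\ge\tfrac13\|w\|^2 .$$

We fix $\eta>0$ so small that Lemma 4.2 applies and

$$\langle x,Hx\rangle\ge\tfrac M4\|x\|^2=2\sigma\|x\|^2\qquad\text{for all feasible }x.\tag{16}$$

This completes the definition of problem (11).

### 4.3 Analysis of the Iterates

Say that $(x,z)$ is *in phase $j$* if $x$ is strictly feasible and

$$z_j=z_{j+1}=z_{\min}>0,\qquad z_{j-1}>r^{3/2}>z_5 .$$

Its *coordinates* are $u$ and $Z=(d,\hat\delta,Y)$, where

$$\hat\delta:=z_j/r^2,\qquad Y:=\eta\,y/r^{\nu+1}.$$

For each $j$, fix a compact neighborhood $\mathcal N_j$ of the phase-$j$ point of the cycle in Lemma 4.2. Take it so small that the phase-$j$ strict inequalities of Lemma 4.2(iii) hold on it.

**Lemma 4.3.** *Let $(x,z)$ be in phase $j$, with coordinates in $\mathcal N_j$ and $r$ small. Suppose that Step 1 performs a refresh, using (5). Then $\bar E$ is admissible, $(x^+,z^+)$ is in phase $j+1$, and the next iteration also performs a refresh. Moreover $Z^+$ is given by (13) up to an error $o(1)$, and*

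$$u^+=u+\frac r\eta\big(\tau G+o(1)\big),\qquad r^+=r-\frac{r^2}\eta\big(\tau\kappa+o(1)\big).$$

*The terms $o(1)$ tend to zero with $r$, uniformly over such pairs $(x,z)$.*

*Proof. Step 1.* For $i\le3$ we have $z_i/y_i\gtrsim r^{1-\nu}\to\infty$, while $z_5/s_5<r^{1/2}$. So $\bar I$ contains 1, 2 and 3, does not contain 5, and contains 4 exactly when $j=3$.

The diagonal of the $y$ block of $\bar H$ tends to infinity. Hence $\lambda_{\min}(\bar H)$ differs by $o(1)$ from the least eigenvalue of the $w$ block, which is $-Mh/2<-2\sigma$. Rule (5) gives $\bar E=M(h+o(1)){\rm I}$. This is admissible, since $h<\varepsilon^{-2}$ and $\|H\|_{\rm F}\ge M\varepsilon^{-2}$.

*Step 2.* Consider (1) with any $0\le\mu\lesssim r^{\nu+2}$. Eliminate $\zeta_4^\mu$, $\zeta_5^\mu$ and

$$\Delta y_i^\mu=(\mu-y_i\zeta_i^\mu)/z_i,\qquad i\le3.\tag{17}$$

What remains is a linear system in $\Delta\xi^\mu/r$ and $\zeta_i^\mu/r$, $i\le3$. The quantities $y_i/r$, $y_i/z_i$, $\mu/(rz_i)$, $z_5/s_5$ and $\mu/r^2$ all tend to zero. So, up to $o(1)$ in its coefficients, this system is block triangular and nonsingular, with first block (12). Thus

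$$\Delta\xi^\mu=r(D+o(1)),\qquad\zeta_i^\mu=\eta r(\ell_i(p)+o(1))\quad(i\le3),\qquad\Delta y^\mu=o(r).\tag{18}$$

It follows that

$$\|\Delta x^\mu\|=r(v+o(1)),\qquad\zeta_4^\mu=z_4(\rho+o(1)),\qquad\zeta_5^\mu=z_5(\kappa+o(1)).$$

Apply this first with $\mu=0$. The numerator in (2) is $\gtrsim r^2$ and the denominator is $O(r^{\nu+1})$, so $\varphi=\bar\varphi$. The algorithm therefore uses $\mu=\iota r^\nu z_j(\hat\mu+o(1))$, and (18) holds for this value too.

*Step 3.* By (17) and (18),

$$\Delta y_j^\mu=-y_j\frac\eta r\Big(\frac1{\bar\tau}+o(1)\Big),\qquad\Delta y_{j+1}^\mu=r^\nu(U+o(1)),\qquad\Delta y_{j-1}^\mu=O(r^{\nu+1/2}).$$

The last two components are positive, because $\zeta_{j\pm1}^\mu<0$. Constraints 4 and 5 allow steps bounded away from zero, and so does $\hat t$, by (6). Hence $\bar t=(r/\eta)(\bar\tau+o(1))$. Since $\tau>\beta\bar\tau$,

$$t=\bar t-\|\Delta x^\mu\|=\frac r\eta(\tau+o(1)).$$

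This gives the formulas for $u^+$, $r^+$ and $Y^+$.

The bounds $\underline z$ and $z_{\rm u}$ are inactive for small $r$. By (18), the new floor is $\delta^+=r^2(\hat\delta^++o(1))$, with $\hat\delta^+$ as in (13). The two negative estimates are reset, so $z_{j+1}^+=z_{j-1}^+=\delta^+=z_{\min}^+$. The multipliers $z_j^+=\zeta_j^\mu$ and $z_4^+=\zeta_4^\mu$ are of exact order $r$, and $d^+=\rho d+o(1)$. Since $\kappa<3/4$, we also have $z_5^+<(r^+)^{3/2}$. So $(x^+,z^+)$ is in phase $j+1$.

Finally, $z_j/y_j$ has been multiplied by a factor $\gtrsim1/r$ and now exceeds $\gamma^2\bar\alpha_j$. As $j\in\bar I$ and $\bar E\ne0$, the next iteration performs a refresh. □

The errors in Lemma 4.3 need not be summable. The stability established in Lemma 4.2 keeps them from accumulating.

**Lemma 4.4.** *The point $(u^\sharp,Z(u^\sharp))$ has arbitrarily small open neighborhoods $\mathcal U$ with the following property. For some $c_5>0$, if $(u,Z)\in\mathcal U$, $0<t\le c_5$, and*

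$$\|u'-u-t\,\mathcal G(u,Z)\|\le c_5t,\qquad\|Z'-\Phi(u,Z)\|\le c_5,$$

*then $(u',Z')\in\mathcal U$.*

*Proof.* By Lemma 4.2(i) and (ii), there are norms $|\cdot|$ on the two spaces and a constant $c_6\in(0,1)$ such that, locally and for small $t$,

$$|u-u^\sharp+t\bar{\mathcal G}(u)|\le(1-c_6t)|u-u^\sharp|,\qquad|\Phi(u,Z)-Z(u)|\le(1-c_6)|Z-Z(u)|.$$

Let $\mathcal U:=\{|u-u^\sharp|<R_1,\ |Z-Z(u)|<R_2\}$. For a constant $C$ independent of the small numbers $R_1$, $R_2$ and $c_5$,

$$|u'-u^\sharp|\le(1-c_6t)R_1+Ct(R_2+c_5),\qquad|Z'-Z(u')|\le(1-c_6)R_2+Cc_5 .$$

It suffices to take $R_2$ small relative to $R_1$, and then $c_5$ small relative to $R_2$. □

**Theorem 4.5.** *Consider Algorithm A1 or A2, with any parameter values and with rule (5). There is an instance of $(P)$ with $n=6$, $m=5$, $b=0$ and $c=0$ such that:*

*(i) $A$ has full row rank, $f(x)\ge\sigma\|x\|^2$ on the feasible set, and the origin is the only stationary point;*

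*(ii) for every $(x^0,z^0)$ in a nonempty open set, the run is infinite, every iteration performs a refresh, and*

$$\|x^k\|=\Theta(1/k),\qquad f(x^k)=\Theta(1/k^2).$$

*Proof.* Take problem (11). A stationary point satisfies $\langle x,Hx\rangle=-\langle z,Ax\rangle=0$. So (i) follows from (16).

Choose $\mathcal U$ in Lemma 4.4 so small that the model orbits starting in its closure pass through the interiors of $\mathcal N_1,\mathcal N_2,\mathcal N_3$ and satisfy $\sum_j\tau_j\kappa_j>0$. Suppose that $(x^k,z^k)$ is in phase 1, that its coordinates lie in $\mathcal U$, that $r_k:=w_1^k$ is below a small enough threshold, and that iteration $k$ performs a refresh. Apply Lemma 4.3 three times, and then Lemma 4.4 with $t=r_k/\eta$. We find that

$$r_k-r_{k+3}=\Theta(r_k^2),$$

and that the same four conditions hold at $k+3$. By induction, $1/r_{k+3l}=1/r_k+\Theta(l)$. Consecutive values of $r$ have ratio $1+O(r)$, and $\|x\|=\Theta(r)$. The two rates follow.

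Iteration 0 always performs a refresh. To obtain an initial pair, pick a point of $\mathcal U$ with $Y>0$ and a small $r$. These determine $x^0$, $z_1^0=z_2^0$ and $z_4^0$. Complete them with $z_3^0:=r$ and $z_5^0:=2z_1^0$.

Along this run the outcomes of Step 1 are decided by strict inequalities. The first three iterations thus depend continuously on the initial pair near $(x^0,z^0)$. For nearby initial pairs the estimates $\zeta_1^{\mu,2}$ and $\zeta_2^{\mu,2}$ remain negative, so $z_1^3=z_2^3=z_{\min}^3$ still holds. All the other conditions required at $k=3$ hold by continuity. Hence the conclusion is valid on a neighborhood of $(x^0,z^0)$. □

The slow behavior persists for a long time when strict complementarity holds with a small margin.

**Corollary 4.6.** *In the setting of Theorem 4.5, add $\varrho\sum_is_i(x)$ to the objective. For small $\varrho>0$, the solution is $x^*=0$ with $z^*=\varrho\mathbf 1$, and all hypotheses of Proposition 2.1(iv) hold. Yet there are an initial pair and a constant $c_7>0$, both independent of $\varrho$, such that*

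$$\|x^k\|\ge c_7/k\qquad\text{for }1\le k\le c_7/\varrho .$$

*Proof.* A stationary point now satisfies $\langle x,Hx\rangle+\varrho\sum_is_i(x)=0$, so it is the origin. By (16), feasible sublevel sets are compact and $\langle x,Hx\rangle\ge2\sigma\|x\|^2$ on the null space of $A$. This gives the first claim.

The right-hand side of (1) changes by $O(\varrho)$. So Lemma 4.3 holds with errors that tend to zero as $r\to0$ and $\varrho/r\to0$. Starting from a fixed pair as constructed above, the induction in Theorem 4.5 therefore continues as long as $r_k$ exceeds a fixed multiple of $\varrho$. □

## 5 Refinement: A Componentwise Floor

The factor $r_k$ in the step size of Theorem 3.6 comes from the square in (4). A floor of second order is useful for inactive constraints, whose multipliers must vanish quadratically. It is unnecessarily low for constraints that are nearly active. As in active-set identification [FFK98], we tell the two kinds apart by comparing the slack with the residual. Specifically, we replace $\delta^+$ in (4) by

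$$\delta_i^+:=\min\big\{\max\{e^2,\ e-s_i(x^+)\},\ \underline z\big\}.\tag{19}$$

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and let Algorithm A1 or A2 use (19). If $x^k$ has an accumulation point $x^*$, then $x^*$ is a KKT point and $x^k\to x^*$ r-linearly. Under the further hypotheses of Proposition 2.1(iv), $(x^k,z^k)$ converges q-quadratically.*

*Proof.* The proofs of Proposition 2.1(i)-(iii) in [AT07] use the multiplier update only through the bounds $\min\{e^2,\underline z,z_{\rm u}\}\le z_i^+\le z_{\rm u}$. These bounds are preserved. The only upper bound on the floor needed in Lemmas 3.1-3.5 is $\delta_i^+=O(r)$, which holds because $e=O(r)$. So these lemmas remain valid.

Consider the second case in the proof of Theorem 3.6, where (10) holds. Let $i\notin I^+$ satisfy $\langle a_i,\Delta x^{\mu,k}\rangle>0$. If $s_i(x^k)\ge e^{k-1}/2$, then $s_i(x^k)/\langle a_i,\Delta x^{\mu,k}\rangle\gtrsim1$. Otherwise (19) gives $z_i^k\ge e^{k-1}/2\gtrsim r_k$, and (6) yields the same conclusion. Hence $t^k\gtrsim1$ and $L_k-L_{k+1}\gtrsim L_k$. In both cases of that proof, $L_{k+1}/L_{k-2}$ is now at most a constant less than 1. Lemma 3.5 gives the r-linear rate.

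Under strict complementarity we have, for large $k$, $\zeta_i^\mu>e$ on $I^*$ and $s_i(x^+)>e$ off $I^*$. The two updates then produce the same $z^+$. The local analysis of [AT07], which concerns only the tail of the sequence, applies unchanged. □

## 6 Conclusion

Under the hypotheses of their global convergence theorem, the two Newton-KKT algorithms have worst-case asymptotic error exactly of order $1/k$. Without strict complementarity they can thus lose linear convergence altogether, even at a unique minimizer with quadratic growth. A componentwise floor restores it.

The example has two limitations. Its data depend on the algorithm and its parameters and come from successive choices of small and large constants, so it says nothing about how often the effect occurs in practice. Also, its open set of initial pairs constrains $z^0$, and we do not claim that the particular initialization used in the experiments of [AT07] leads into that set.

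The construction needs a Hessian correction that never switches off. Whether the unmodified algorithms always converge linearly under Assumption 1 when $H\succeq\sigma{\rm I}$ is a question we leave open.
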